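# The Value of Data Sharing: Minimax Regret for Factor-Graph Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

When the objectives of a learning system share parameters, feedback on one objective is informative about the others. Cortes, Mansour and Mohri (2026) model this with a dependency graph on $k$ criteria, in which each maximal clique $C$ carries $d_C$ unknown parameters. They give two incomparable regret bounds, of order $\sqrt T\sum_C d_C|C|$ and $\sqrt{kT}\sum_C d_C$. We determine how far these can be improved. For every graph and all clique dimensions, the minimax prediction regret is
$$\Theta\Big(\sqrt T\,\sum_C d_C\sqrt{|C|}\Big),$$
with universal constants, once $T$ exceeds a polynomial threshold. The rate does not depend on how the cliques overlap, and it is attained with movement cost polylogarithmic in $T$. For all shorter horizons we give bounds that match up to logarithmic factors. We also determine the worst-case regret of the joint LinUCB algorithm on every graph. On a clique with pendant edges, both earlier bounds are $k^{3/2}\sqrt T$, that algorithm suffers $k^{5/4}\sqrt T$, and the optimum is $k\sqrt T$. No graph has larger gaps.

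## 1 Introduction

A deployed system may monitor many criteria at once, such as a fairness metric for each region and demographic group. Some unknown effects are common to a large family of criteria, while others concern only one or two. Pooling observations should help, but the families overlap, so an error in one parameter can contaminate the estimates of many others.

Cortes, Mansour and Mohri (2026) formalize this as a graph-structured linear bandit with continuous states and movement costs. In their factor-graph model (Section 5.3), the criteria in a maximal clique $C$ share a parameter of dimension $d_C$. Write
$$P=\sum_C d_C,\qquad W=\sum_C d_C\sqrt{|C|},\qquad D=\sum_C d_C|C|.$$
Their node-wise algorithm has prediction regret $\widetilde O(D\sqrt T)$ (Theorem 4), and their joint algorithm has prediction regret $\widetilde O(P\sqrt{kT})$ (Theorem 9). Their lower bound (Theorem 6) concerns independent problems, so it does not limit what sharing can achieve.

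In this paper, we show that the limit is $W\sqrt T$. This is what one would pay if the cliques were pulled apart and each had its own criteria. Overlap therefore costs at most a constant factor in the worst case, although each observation mixes the parameters of many cliques.

**Contributions.** First, we prove a lower bound of $W\sqrt T/4$ on every graph (Theorem 8) and give a lazy algorithm that matches it up to a constant (Theorem 6). The main tool is a deterministic inequality that charges each parameter the square root of its clique size. Second, we characterize the minimax regret at every horizon, up to logarithmic factors (Theorem 9). Third, we show that the joint algorithm has worst-case regret $\widetilde\Theta(\sqrt{PDT})$ on every graph, for large $T$ (Theorem 11). This improves on both earlier bounds, but it can be polynomially suboptimal when clique sizes differ.

| Graph | Node-wise bound | Joint bound | Regret of the joint algorithm | Minimax regret |
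|---|---|---|---|---|
| Any graph | $D$ | $P\sqrt k$ | $\sqrt{PD}$ | $W$ |
| Rows and columns | $k$ | $k$ | $k^{3/4}$ | $k^{3/4}$ |
| Clique with pendant edges | $k^{3/2}$ | $k^{3/2}$ | $k^{5/4}$ | $k$ |

*Table 1: Coefficients of $\sqrt T$, with logarithms omitted. The last two columns are proved here. The examples are defined in Section 3.3.*

Sections 2 and 3 cover earlier work and the model. Section 4 gives the algorithm and the matching lower bound. Section 5 treats short horizons and the joint algorithm.

## 2 Related Work

**Shared parameters.** Apart from Cortes et al. (2026), the closest work is that of Takemura et al. (2021). When all $k$ observations share one $d$-dimensional parameter, they prove the rate $\widetilde\Theta(\min\{d\sqrt{kT}+dk,\,kT\})$ in a contextual setting. This corresponds to a single clique. Models with one shared block and several private blocks are studied by Li et al. (2010), Li and Wang (2022), Das and Sinha (2024), and Deng and Jia (2025), often under diversity assumptions on the features. We allow arbitrary overlaps and assume no diversity.

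**Experimental design.** Our algorithm follows the template of phased elimination with optimal designs (Kiefer and Wolfowitz, 1960; Lattimore and Szepesvári, 2020, Chapter 22). Sums of log-determinants appear as design criteria in Läuter (1974) and Huang et al. (2021), and exchange arguments for determinants appear in Madan et al. (2019). We borrow the separate treatment of poorly explored features from Takemura et al. (2021), and horizon-dependent confidence levels from Audibert and Bubeck (2009). Wagenmaker et al. (2021) bound regret by a Gaussian width of the given action set. Our new ingredient is a design criterion that bounds the uniform estimation error using the clique sizes and dimensions alone.

**Lower bounds.** Lemma 7 is a weighted form of the standard hypercube argument (Lattimore and Szepesvári, 2020, Chapter 24). Lattimore and Szepesvári (2017) and Wagenmaker et al. (2021) show that optimism can miss the instance-dependent optimum. Theorem 11 concerns the minimax rate.

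## 3 Problem Setup

**Notation.** The state space is $\mathcal S=[0,1]^k$. Fix a graph on $[k]$ and a dimension $d_C\ge1$ for each maximal clique. Number the scalar parameters $p=1,\dots,P$. Let $C_p$ be the clique of parameter $p$ and $c_p=|C_p|$, ordered so that $c_1\le\dots\le c_P$. Criterion $i$ sees the parameters $S_i=\{p:i\in C_p\}$. Put $d_i=|S_i|$ and $d_{\max}=\max_i d_i$. Then
$$W=\sum_p\sqrt{c_p},\qquad D=\sum_p c_p=\sum_i d_i\ge k.$$
Vectors and matrices indexed by $S_i$ are padded with zeros when used in $\mathbb R^P$. Inverses and determinants are taken before padding.

### 3.1 Factor-structured loss

**Definition 1 (Factor-Structured Loss).** The expected loss of criterion $i$ is $\mu_i(s)=\langle\phi_i(s),\theta^*\rangle$. The parameter $\theta^*\in\mathbb R^P$ is unknown. The map $\phi_i:\mathcal S\to\mathbb R^{S_i}$ is known, and its coordinate $p$ depends only on $s|_{C_p}$.

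The $\phi_i$ are the rows of the block-sparse feature matrix of Cortes et al. (2026). The total loss is $L(s)=\langle a(s),\theta^*\rangle$, where $a(s)=\sum_i\phi_i(s)$. We assume
$$\|\phi_i(s)\|_2\le1,\qquad \|\theta^*\|_\infty\le1,\qquad |\mu_i(s)|\le1.$$
Given the first condition, the other two follow from the usual normalization $\|\theta^*|_{S_i}\|_2\le1$.

In round $t$ the learner plays $s_t$ and observes $\mu_i(s_t)+\eta_{t,i}$ for every $i$. Conditionally on the past and on $s_t$, the $k$ noise terms are independent and $1$-sub-Gaussian.

### 3.2 Objective: minimax regret

The regret is $R_{\rm pred}+R_{\rm move}$, where
$$R_{\rm pred}=\sum_{t=1}^T\Big(L(s_t)-\inf_{\mathcal S}L\Big),\qquad R_{\rm move}=\lambda\sum_{t=1}^T\|s_t-s_{t-1}\|_1 .$$
For the given graph and dimensions, define
$$R_T^*=\sup_{\phi}\ \inf_{\text{learner}}\ \sup_{\theta^*,\,\text{noise}}\ \mathbb E[R_{\rm pred}].$$
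Our lower bounds thus hold even when movement is free. All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are universal.

### 3.3 Concrete examples of overlapping cliques

**Example 1: Rows and Columns.** Arrange $k=q^2$ criteria in a grid, with $q\ge2$, and join those in a common row or column. Give each row and column one parameter. Then $P=2q$, $D=2q^2$ and $W=2q^{3/2}$.

**Example 2: A Clique with Pendant Edges.** Take a clique on $q^2$ criteria with $q$ parameters. Attach a leaf to each of its vertices, and give each pendant edge one parameter. Then $k=2q^2$, $P=q^2+q$, $D=q^3+2q^2$ and $W=(1+\sqrt2)q^2$.

## 4 Algorithm: Lazy Factor Elimination

The algorithm estimates all parameters jointly, but it chooses where to sample using only the local covariance matrices.

### 4.1 Algorithm Description

For $l\in[P]$, define $w_l=c_l^{-1/2}-c_{l+1}^{-1/2}\ge0$, with $c_{P+1}=\infty$. Since $\sum_{l\ge p}w_l=c_p^{-1/2}$,
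$$\sum_{i,l}w_l\,|S_i\cap[l]|=\sum_i\sum_{p\in S_i}c_p^{-1/2}=W. \tag{1}$$
For a vector $f_i$ or matrix $V_i$ indexed by $S_i$, write $f_{i,l}$ or $V_{i,l}$ for its restriction to $S_i\cap[l]$. An empty restriction has norm $0$ and determinant $1$. Given positive definite $V_1,\dots,V_k$, define
$$\Phi=\sum_{i,l}w_l\ln\det V_{i,l},\qquad b(f_1,\dots,f_k)=\sum_{i,l}w_l\,\|f_{i,l}\|^2_{V_{i,l}^{-1}} .$$

Set $\varepsilon=1/(DT)$ and $\Lambda=\log_2(1+DT^2)$. Let $M$ be the least power of two exceeding $D\Lambda$. Choose a finite set $A_0\subset\mathcal S$ such that every $a(s)$ is within $\ell_1$-distance $1/T$ of $a(A_0)$. Then $\min_{A_0}L\le\inf_{\mathcal S}L+1/T$.

**Algorithm 1 (Lazy Factor Elimination).** Run phases $h=0,1,\dots$ until round $T$. In phase $h$, put $n=n_h=2^h$, $m=\min\{n,M\}$ and $r=n/m$.

1. **Cover.** Start from $U_i=\varepsilon I$ on $\mathbb R^{S_i}$. Call criterion $i$ *uncovered at $s$* if $\|\phi_i(s)\|_{U_i^{-1}}>1$. For $j=1,\dots,m$, pick a state $s^j\in A_h$ with the most uncovered criteria, and add $\phi_i(s^j)\phi_i(s^j)^\top$ to each $U_i$.

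2. **Truncate.** Using the final $U_i$, let $\tilde\phi_i(s)=0$ if $i$ is uncovered at $s$, and $\tilde\phi_i(s)=\phi_i(s)$ otherwise. Put $\tilde a=\sum_i\tilde\phi_i$.

3. **Design.** Choose $s^{m+1},\dots,s^{2m}\in A_h$, with repetitions allowed, to maximize $\Phi$ at the matrices
$$V_i=U_i+\sum_{j>m}\tilde\phi_i(s^j)\tilde\phi_i(s^j)^\top .$$

4. **Estimate.** Play each $s^j$ for $r$ consecutive rounds, and let $\bar y_i^j$ be the average loss observed for criterion $i$. Put $f_i^j=\phi_i(s^j)$ for $j\le m$ and $f_i^j=\tilde\phi_i(s^j)$ for $j>m$. With $V=\sum_iV_i$, set
$$\hat\theta=V^{-1}\sum_{i,j}f_i^j\,\bar y_i^j,\qquad \hat L(s)=\langle\tilde a(s),\hat\theta\rangle .$$

5. **Eliminate.** Let $\tau_h=5Wn^{-1/2}(T/n)^{1/4}$ and $\kappa_h=D\Lambda/n$. Keep
$$A_{h+1}=\Big\{s\in A_h:\hat L(s)\le\min_{A_h}\hat L+2(\tau_h+\kappa_h)\Big\}.$$

Phase $h$ has length $2n_h$, so every phase that starts has $n_h\le T$. There are at most $\log_2(2T)$ phases.

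### 4.2 Theoretical Analysis

We first bound the estimation error by the product of $b$ and a weighted sum of squared noise terms. We then show that each factor scales with $W$.

#### 4.2.1 Key Lemmas

**Overlap.** The first lemma orthogonalizes the parameters from the least shared to the most shared. This order makes the weights $w_l$ nonnegative.

**Lemma 2 (Overlap Inequality).** Let $V_i$ be positive definite on $\mathbb R^{S_i}$, and let $V=\sum_iV_i$. Let $u_1,\dots,u_P$ be the Gram–Schmidt orthonormalization of the standard basis in the inner product defined by $V$. For all $f_i\in\mathbb R^{S_i}$, with $f=\sum_if_i$, and all $v\in\mathbb R^P$,
$$\|f\|_{V^{-1}}^2\le\sum_i\|f_i\|_{V_i^{-1}}^2, \tag{2}$$
$$\langle f,v\rangle^2\le b(f_1,\dots,f_k)\sum_p\sqrt{c_p}\,(u_p^\top Vv)^2 . \tag{3}$$

*Proof.* Let $y$ be supported on $[l]$ with $\|y\|_V=1$. Since $\sum_i\|y\|_{V_i}^2=1$, two applications of Cauchy–Schwarz give
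$$|\langle f,y\rangle|\le\sum_i\|f_{i,l}\|_{V_{i,l}^{-1}}\|y\|_{V_i}\le\Big(\sum_i\|f_{i,l}\|^2_{V_{i,l}^{-1}}\Big)^{1/2}.$$
The vectors $u_1,\dots,u_l$ form a $V$-orthonormal basis of the vectors supported on $[l]$. Maximizing over $y$ therefore yields
$$\sum_{p\le l}\langle f,u_p\rangle^2\le\sum_i\|f_{i,l}\|^2_{V_{i,l}^{-1}} .$$
The case $l=P$ is (2), because $V^{-1}=\sum_pu_pu_p^\top$. Multiplying by $w_l$ and summing over $l$ gives
$$\sum_pc_p^{-1/2}\langle f,u_p\rangle^2\le b(f_1,\dots,f_k).$$
Now (3) follows from Cauchy–Schwarz applied to $\langle f,v\rangle=\sum_p\langle f,u_p\rangle\,u_p^\top Vv$. ∎

**Coverage.** A short phase may be unable to explore every feature direction. The next lemma limits what it misses.

**Lemma 3 (Few Uncovered Criteria).** After Step 1, at most $\kappa_h$ criteria are uncovered at any $s\in A_h$.

*Proof.* Suppose $g$ criteria are uncovered at $s$ at the end. The matrices $U_i$ only grow, so these criteria were uncovered at $s$ throughout. Each selected state thus had at least $g$ uncovered criteria when it was selected. By the matrix determinant lemma, each selection multiplied $\prod_i\det U_i$ by at least $2^g$.

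The total growth of this product is at most $(1+m/\varepsilon)^D\le2^{D\Lambda}$, so $g\le D\Lambda/m$. If $m=n$, this is the claim. Otherwise $m=M>D\Lambda$, and $g=0$. ∎

**Design.** Truncation prevents any single state from dominating a local matrix, which permits an exchange argument.

**Lemma 4 (Design Bound).** For the matrices of Step 3, write $b(s)=b(\tilde\phi_1(s),\dots,\tilde\phi_k(s))$. Then $b(s)\le2W/m$ for every $s\in A_h$.

*Proof.* Let $g_{i,l}(s)=\|\tilde\phi_{i,l}(s)\|^2_{V_{i,l}^{-1}}$. Truncation gives $\tilde\phi_i(s)\tilde\phi_i(s)^\top\preceq U_i\preceq V_i$, and this ordering passes to principal submatrices. Hence $g_{i,l}(s)\le1$. For $j>m$ we also have $2\tilde\phi_i(s^j)\tilde\phi_i(s^j)^\top\preceq V_i$, so $g_{i,l}(s^j)\le1/2$.

Next,
$$\sum_{j>m}g_{i,l}(s^j)=\operatorname{tr}\big(V_{i,l}^{-1}(V_{i,l}-U_{i,l})\big)\le|S_i\cap[l]|.$$
By (1), some $j>m$ has $b(s^j)\le W/m$. Removing that state lowers $\Phi$ by
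$$-\sum_{i,l}w_l\ln\big(1-g_{i,l}(s^j)\big)\le(2\ln2)\,b(s^j),$$
since $-\ln(1-x)\le(2\ln2)x$ on $[0,1/2]$. The matrices have now decreased, so inserting $s$ raises $\Phi$ by at least
$$\sum_{i,l}w_l\ln\big(1+g_{i,l}(s)\big)\ge(\ln2)\,b(s).$$
Maximality of the design gives $b(s)\le2b(s^j)\le2W/m$. ∎

**Estimation Error.** Inequality (3) is deterministic, so no union bound over states is needed.

**Lemma 5 (Uniform Error).** For a completed phase, let $e_h=\max_{s\in A_h}|\langle\tilde a(s),\hat\theta-\theta^*\rangle|$. Then $|\hat L-L|\le e_h+\kappa_h$ on $A_h$, and
$$\mathbb E[e_h^4]\le(18W^2/n)^2 .$$

*Proof.* The first claim follows from Lemma 3 and $|\mu_i|\le1$.

For the second, condition on the start of the phase. This fixes the states $s^j$, the matrices $V_i$ and the basis $(u_p)$ of Lemma 2. Let $N=\operatorname{diag}(c_1,\dots,c_P)$, so that $V=\varepsilon N+\sum_{i,j}f_i^j(f_i^j)^\top$. Each $f_i^j$ is either $0$ or $\phi_i(s^j)$. With $\bar\eta_i^j$ denoting the averaged noise, it follows that
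$$z_p:=u_p^\top V(\hat\theta-\theta^*)=\sum_{i,j}\langle u_p,f_i^j\rangle\,\bar\eta_i^j-\varepsilon\,u_p^\top N\theta^* .$$

Since $\sum_{i,j}\langle u_p,f_i^j\rangle^2\le\|u_p\|_V^2=1$, the sum is $r^{-1/2}$-sub-Gaussian. Integrating its tail bounds its $L^4$ norm by $2r^{-1/2}$. The last term has absolute value at most
$$\|u_p\|_{\varepsilon N}\|\theta^*\|_{\varepsilon N}\le\sqrt{\varepsilon D}=T^{-1/2}\le r^{-1/2}.$$
Thus $\|z_p^2\|_{L^2}\le9/r$.

By (3) and Lemma 4, $e_h^2\le(2W/m)\sum_p\sqrt{c_p}\,z_p^2$. Minkowski's inequality gives $\|e_h^2\|_{L^2}\le18W^2/(mr)$, and $mr=n$. ∎

#### 4.2.2 Main Regret Guarantee

**Theorem 6 (Regret of Lazy Factor Elimination).** For every $T\ge1$, Algorithm 1 satisfies
$$\mathbb E[R_{\rm pred}]=O\big(W\sqrt T+D\log^2(2DT)\big),\qquad R_{\rm move}=O\big(\lambda kD\log^2(2DT)\big).$$
This holds for arbitrary nonempty sets $C_p$ covering $[k]$, even if the features depend on the whole state.

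*Proof.* The lemmas above use neither the clique structure nor the locality of the features.

**1. Movement Regret.** Each phase makes at most $2M\le4D\Lambda$ moves, and each move costs at most $\lambda k$.

**2. Prediction Regret.** Let $h$ range over the completed phases. Put $\gamma_h=\tau_h+\kappa_h$ and $L_h=\min_{A_h}L$. Lemma 5 gives $\mathbb E[e_h^4]\le\tau_h^4n_h/T$. Consequently,
$$\mathbb E[e_h]\le\tau_h,\qquad \Pr(e_h>\tau_h)\le\frac{n_h}T,\qquad \mathbb E\big[e_h\mathbf 1_{\{e_h>\tau_h\}}\big]\le\frac{\tau_hn_h}T .$$

If $e_h\le\tau_h$, a minimizer of $L$ on $A_h$ survives, so $L_{h+1}=L_h$. A minimizer of $\hat L$ always survives, so in every case $0\le L_{h+1}-L_h\le2(e_h+\kappa_h)$. Hence
$$T\,\mathbb E[L_{h+1}-L_h]\le2n_h\gamma_h. \tag{4}$$

Every $s\in A_{h+1}$ satisfies $L(s)-L_h\le2\gamma_h+2(e_h+\kappa_h)$. Phase $h+1$ has at most $4n_h$ rounds, so its expected total excess over $L_h$ is at most $16n_h\gamma_h$.

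Phase $0$ costs at most $4k$, and the restriction to $A_0$ costs at most $1$. Adding these contributions and (4),
$$\mathbb E[R_{\rm pred}]\le4k+1+18\sum_hn_h\gamma_h=4k+1+18\sum_h\Big(5W\sqrt T\,(n_h/T)^{1/4}+D\Lambda\Big).$$
The geometric sum $\sum_h(n_h/T)^{1/4}$ is at most $7$, and $k\le D$. ∎

Since $D\le kd_{\max}$, the movement cost is within the $\widetilde O(\lambda k^2d_{\max})$ bound of the two earlier algorithms.

### 4.3 Minimax Lower Bound

We use continuous functions $x_p:\mathcal S\to[-1,1]$ such that $x_p$ depends on one coordinate in $C_p$, and $(x_1,\dots,x_P)$ takes every value in $\{\pm1\}^P$. To construct them, assign each parameter to a vertex of its clique. If vertex $i$ receives $j$ parameters, let $s_i$ parametrize a polygonal path through all corners of $[-1,1]^j$. In Examples 1 and 2 every parameter can have its own vertex $i$, and $x_p(s)=2s_i-1$ suffices.

**Lemma 7 (Weighted Hypercube).** Let $\alpha_{i,p}\ge0$, for $i\in C_p$, satisfy
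$$\sum_p\alpha_{i,p}\le1\ \text{ for all }i,\qquad \sum_i\alpha_{i,p}^2\le\frac1{4T}\ \text{ for all }p. \tag{5}$$
Then $R_T^*\ge\frac T2\sum_{i,p}\alpha_{i,p}$.

*Proof.* Let coordinate $p$ of $\phi_i$ be $\alpha_{i,p}x_p$. Draw $\theta^*$ uniformly from $\{\pm1\}^P$, and use standard Gaussian noise. The first constraint ensures the normalization of Section 3.1. With $\sigma_p=\sum_i\alpha_{i,p}$, the regret in round $t$ is $\sum_p\sigma_p\big(1+\theta_p^*x_p(s_t)\big)$.

Take two parameter vectors differing only at $p$. By the chain rule, the KL divergence between the two laws of the interaction is at most $\frac T2\sum_i(2\alpha_{i,p})^2\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. The two expectations of $x_p(s_t)$ therefore differ by at most $1$, and the average of $\mathbb E[1+\theta_p^*x_p(s_t)]$ over the pair is at least $\frac12$. Average over pairs and sum over $p$ and $t$. ∎

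**Theorem 8 (Minimax Regret).** For every graph, all clique dimensions and all $T\ge d_{\max}^2$,
$$R_T^*\ge\tfrac14W\sqrt T .$$
If also $T\ge k\log^4(2DT)$, then $R_T^*=\Theta(W\sqrt T)$.

*Proof.* Apply Lemma 7 with $\alpha_{i,p}=1/(2\sqrt{c_pT})$. The upper bound follows from Theorem 6 and $D\le\sqrt k\,W$. ∎

In this instance, all criteria in a clique use the same features for that clique. Rescaling those features to $x_p/\sqrt{d_{\max}}$, and the parameters inversely, gives $\|\theta^*|_{S_i}\|_2\le1$. The lower bound thus also holds under these stricter conventions.

**Comparison to Earlier Bounds.** Cauchy–Schwarz and $P\le D\le kP$ give
$$W\le\sqrt{PD}\le\min\{D,\,P\sqrt k\}.$$
Conversely, $P\le W$ and $D\le\sqrt k\,W$ give
$$\sqrt{PD}\le k^{1/4}W,\qquad \max\{D,\,P\sqrt k\}\le k^{1/2}W. \tag{6}$$
In Example 2, each of $\sqrt{PD}$, $D$ and $P\sqrt k$ meets its bound in (6) up to a constant.

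## 5 Further Limits of Data Sharing

### 5.1 Short Horizons

When $T$ is small, it can be best to ignore criteria that depend on many parameters. Discovering the feature directions also has a cost, even without noise. The following quantities measure these two effects:
$$F_T=\min_{I\subseteq[k]}\Big\{T|I|+\sqrt T\sum_Cd_C\sqrt{|C\setminus I|}\Big\},\qquad B_T=\sum_i\min\{d_i,T\}.$$

**Theorem 9 (Minimax Regret at Every Horizon).** For every graph, all clique dimensions and all $T\ge1$,
$$\max\Big\{\frac{F_T}6,\ \frac{B_T}{2048\log_2(2d_{\max})}\Big\}\le R_T^*\le O\big(F_T+B_T\log^2(2DT)\big).$$

*Proof.* **Part (a): Upper Bound.** Let $I$ attain $F_T$, and put $I'=I\cup\{i:d_i>T\}$. Run Algorithm 1 on the criteria outside $I'$, discarding parameters that none of them sees. If no criterion remains, play any state. The ignored criteria cost at most $2T|I'|\le2T|I|+2B_T$. The remaining problem has sharing sets $C_p\setminus I'$, and its local dimensions sum to at most $B_T$. Theorem 6 gives the claim.

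**Part (b): The Term $F_T$.** Let $\alpha$ maximize $\Sigma=\sum_{i,p}\alpha_{i,p}$ subject to (5). Let $I$ be the set of criteria whose constraint is tight, so that $|I|\le\Sigma$.

Fix $p$ and $i\in C_p\setminus I$. The constraint of $p$ is tight, since otherwise we could increase $\alpha_{i,p}$. Moreover, $\alpha_{i,p}$ equals $\bar\alpha_p=\max_j\alpha_{j,p}$. If it did not, moving a little mass from a largest entry to $\alpha_{i,p}$ would give a maximizer in which the constraints of both $i$ and $p$ are slack.

Thus, whenever $C_p\setminus I$ is nonempty, $\sigma_p=\sum_j\alpha_{j,p}$ satisfies
$$\sigma_p\ge\bar\alpha_p|C_p\setminus I|,\qquad \sigma_p\bar\alpha_p\ge\sum_j\alpha_{j,p}^2=\frac1{4T}.$$
Multiplying gives $\sqrt{|C_p\setminus I|}\le2\sqrt T\sigma_p$. Hence $F_T\le3T\Sigma$, and Lemma 7 gives $R_T^*\ge F_T/6$.

**Part (c): The Term $B_T$.** Grouping the criteria by dimension, we find a power of two $d$ such that $J=\{i:d\le d_i<2d\}$ satisfies
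$$|J|\min\{d,T\}\ge\frac{B_T}{2\log_2(2d_{\max})}.$$
It suffices to show $R_T^*\ge|J|\min\{d,T\}/1024$. Below, $\mathbf e_p$ is the $p$-th standard basis vector, and there is no noise.

Suppose $d<16$. Choose $p(i)\in S_i$, let $\phi_i(s)=(2s_i-1)\mathbf e_{p(i)}$, and draw $\theta^*$ uniformly from $\{\pm1\}^P$. The optimal loss is $-k$, while the expected loss in round $1$ is zero. Thus $R_T^*\ge k$, which is enough.

Suppose $d\ge16$. For $i\in J$, split $[0,1]$ into intervals labeled by $S_i$. Say that $i$ *points to* $p$ when $s_i$ lies in the interval labeled $p$. Give parameter $p$ the weight $\omega_p=|C_p\cap J|$. Call $p$ *active* if $\omega_p>0$ and at least half of $C_p\cap J$ points to it.

Set $\phi_i(s)=\mathbf e_p$ if $i\in J$ points to an active $p$, and $\phi_i(s)=0$ otherwise. Coordinate $p$ depends only on $s|_{C_p}$, as required. Independently for each $p$, let $\theta_p^*=-1$ with probability $1/(8d)$, and $\theta_p^*=0$ otherwise. Call $p$ *good* in the first case.

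To bound the optimum, let every criterion in $J$ that sees exactly one good parameter point to it. Given that $p$ is good, each member of $C_p\cap J$ sees another good parameter with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, at least half of these members see no other. In that case $p$ is active and contributes at least $\omega_p/2$ to $-L$. Since $\sum_p\omega_p\ge d|J|$,
$$\mathbb E[-\min L]\ge\sum_p\frac1{8d}\cdot\frac12\cdot\frac{\omega_p}2\ge\frac{|J|}{32}.$$

Now consider any learner. Each criterion points to one parameter, so the parameters active in a round have total weight at most $2|J|$. Conditionally on the history, a parameter that has never been active is good with probability $1/(8d)$. Also, $-L(s_t)$ is at most the weight of the good parameters activated in rounds $1,\dots,t$. Therefore
$$\mathbb E[-L(s_t)]\le\frac{2|J|t}{8d}\le\frac{|J|}{64}\qquad\text{for }t\le d/16 .$$
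Each of the first $\min\{T,d/16\}$ rounds has expected regret at least $|J|/64$, which proves the claim. ∎

### 5.2 The Worst-Case Regret of the Joint Estimator

We now analyze Joint-LazyGraphLinUCB itself. In this subsection, let
$$\Gamma=\ln(1+kT),\qquad G_t=I+\sum_{t'\le t}\sum_i\phi_i(s_{t'})\phi_i(s_{t'})^\top,$$
and let $\hat\theta_t$ be the corresponding ridge estimate. Cortes et al. (2026) specify the joint confidence radius up to logarithms. We use the formula of their Lemma 12, with $kt$ observations, confidence parameter $1/(1+kT)$ and norm bound $\sqrt P$:
$$\beta_t=\sqrt{P\ln(1+kt)+P\Gamma}+\sqrt P .$$
In round $t$, the algorithm plays a minimizer of the score
$$\langle a(s),\hat\theta_\tau\rangle-\beta_\tau\|a(s)\|_{G_\tau^{-1}},$$
which we assume exists. The index $\tau=\tau(t)$ starts at $0$. It is reset to $t-1$ at the start of round $t$ if $\det G_{t-1}>2\det G_\tau$.

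We use Theorem 2 of Abbasi-Yadkori et al. (2011), applied to the scalar observations in sequence. Since $\ln\det G_t\le P\ln(1+kt)$, it gives, with probability at least $1-\delta$ and for all $t\ge0$,
$$\|\hat\theta_t-\theta^*\|_{G_t}\le\sqrt{P\ln(1+kt)+2\ln(1/\delta)}+\|\theta^*\|_2 . \tag{7}$$

**Lemma 10 (Local Potential Bound).** Call round $t$ *regular* if $\det G_t\le2\det G_{t-1}$. At most $2P\Gamma$ rounds are irregular, and
$$\sum_{t\text{ regular}}\|a(s_t)\|^2_{G_{\tau(t)}^{-1}}\le4D\Gamma .$$

*Proof.* The first claim follows from $\ln\det G_T\le P\Gamma$. In a regular round, $G_{\tau(t)}\preceq G_t$ and $\det G_t\le4\det G_{\tau(t)}$. Together these imply $G_t\preceq4G_{\tau(t)}$.

On $\mathbb R^{S_i}$, define $H_i^t=I/k+\sum_{t'\le t}\phi_i(s_{t'})\phi_i(s_{t'})^\top$. Then $\sum_iH_i^t\preceq G_t$, so (2) gives
$$\|a(s_t)\|^2_{G_t^{-1}}\le\sum_i\|\phi_i(s_t)\|^2_{(H_i^t)^{-1}}=\sum_i\Big(1-\frac{\det H_i^{t-1}}{\det H_i^t}\Big)\le\sum_i\ln\frac{\det H_i^t}{\det H_i^{t-1}} .$$
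Summed over $t$, the right side is at most $\sum_id_i\ln(1+kT)=D\Gamma$. ∎

**Theorem 11 (Worst-Case Regret of the Joint Estimator).** On every instance, this algorithm satisfies
$$\mathbb E[R_{\rm pred}]=O\big(\Gamma\sqrt{PDT}+kP\Gamma\big).$$
Conversely, fix any graph, any clique dimensions and any $T\ge2^{14}P^2\Gamma^2$. There is an instance with standard Gaussian noise and $\|\theta^*\|_2\le1$ on which
$$\mathbb E[R_{\rm pred}]\ge2^{-13}\sqrt{PDT}.$$

*Proof.* **Part (a): Upper Bound.** Apply (7) with $\delta=(1+kT)^{-1/2}$. Failure contributes at most $2kT\delta\le2\sqrt{DT}$ to the expected regret. Otherwise $\|\hat\theta_t-\theta^*\|_{G_t}\le\beta_t$ for all $t$, and optimism bounds the regret of round $t$ by $2\beta_T\|a(s_t)\|_{G_{\tau(t)}^{-1}}$.

By Lemma 10 and Cauchy–Schwarz, the regular rounds cost at most $4\beta_T\sqrt{D\Gamma T}$, where $\beta_T=O(\sqrt{P\Gamma})$. The irregular rounds cost at most $4kP\Gamma$.

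**Part (b): The Hard Instance.** Let $y_p=(1+x_p)/2\in[0,1]$, with $x_p$ as in Section 4.3. Put
$$\nu=d_{\max}^{-1/2},\qquad Z_0=\frac{DT}{2^{14}\Gamma},\qquad \rho=\frac D{\sqrt{8Z_0}},\qquad \zeta=\sqrt{\frac{P\Gamma}{512Z_0}} .$$
For $i\in C_p$, let coordinate $p$ of $\phi_i$ be $\nu y_p$. Let $\theta_p^*=\zeta/\nu$ for all $p$. Then $L=\zeta\sum_pc_py_p$ has minimum $0$ and maximum $\zeta D=\sqrt{P\Gamma}\,\rho/8$. The regret is $\zeta Z$, where
$$Z=\sum_t\sum_pc_p\,y_p(s_t).$$

The condition on $T$ implies $\Gamma\ge12$, $T\ge4P\Gamma$, $P\le\nu^2Z_0$ and $\|\theta^*\|_2^2\le1/512$. Apply (7) with $\delta=1/2$. Since $2\ln2\le P\Gamma/8$, with probability at least $1/2$ we have
$$\|\hat\theta_t-\theta^*\|_{G_t}\le\tfrac34\beta_t\qquad\text{for all }t\le T. \tag{8}$$

**Part (c): Forced Exploration.** We show that (8) implies $Z>Z_0$. Suppose instead that $Z\le Z_0$. Then, for all $t\le T$,
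$$\operatorname{tr}G_t\le P+\nu^2Z\le2\nu^2Z_0 .$$
Draw a state $s$ so that $(y_p(s))_p$ is uniform on $\{0,1\}^P$. The covariance of $a(s)$ is $\operatorname{diag}(\nu^2c_p^2/4)$. Using $(G_t^{-1})_{pp}\ge1/(G_t)_{pp}$ and Cauchy–Schwarz,
$$\mathbb E_s\|a(s)\|^2_{G_t^{-1}}\ge\frac{\nu^2}4\sum_p\frac{c_p^2}{(G_t)_{pp}}\ge\frac{\nu^2D^2}{4\operatorname{tr}G_t}\ge\rho^2 .$$

So for every $\tau$, some state has $\|a(s)\|_{G_\tau^{-1}}\ge\rho$. By (8) and $\beta_\tau\ge\sqrt{P\Gamma}$, its score is at most
$$L(s)-\beta_\tau\rho/4\le-\beta_\tau\rho/8 .$$
By (8) and $L\ge0$, the score of the played state is at least $-\frac74\beta_\tau\|a(s_t)\|_{G_\tau^{-1}}$. Hence $\|a(s_t)\|_{G_{\tau(t)}^{-1}}\ge\rho/14$ in every round.

At least $T/2$ rounds are regular, so Lemma 10 gives
$$4D\Gamma\ge\frac T2\cdot\frac{\rho^2}{196}=\frac{2^{14}}{3136}\,D\Gamma>5D\Gamma,$$
a contradiction. With probability at least $1/2$, therefore, $R_{\rm pred}>\zeta Z_0=\sqrt{PDT/2^{23}}$. ∎

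For large $T$, the joint algorithm is thus near-minimax exactly when $\sqrt{PD}$ and $W$ agree up to logarithmic factors. This holds when all cliques have comparable sizes, as in Example 1. In Example 2 the algorithm loses a factor of order $k^{1/4}$. The many pendant parameters inflate its single confidence radius, which makes it over-explore the large clique, where exploration is expensive.

## 6 Limitations

Algorithm 1 searches a finite net of states and is not computationally efficient in general. Our minimax rates are worst-case over feature maps, and particular features may be easier. A polylogarithmic gap remains at short horizons, and we do not claim that the movement term is optimal. Theorem 11 concerns the standard confidence radius stated there.

Independence of the noise across criteria is essential. On a single clique with identical features and one common noise term, the $k$ observations coincide, and regret of order $D\sqrt T$ is unavoidable.

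## 7 Conclusion

In the factor-graph model, a parameter shared by $c$ criteria contributes order $\sqrt{cT}$ to the long-horizon minimax regret, however the cliques overlap. The node-wise and joint bounds can both be improved by a factor as large as $\sqrt k$, and never by more, up to logarithms. A sharper analysis of the joint estimator recovers part of this gain, and a design that weights parameters by their clique sizes recovers the rest. Whether an oracle-efficient algorithm attains the same rate remains open.

## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- C. Cortes, Y. Mansour, and M. Mohri. Beyond binary: Continuous state optimization with graph-structured objectives. arXiv:2608.09366, 2026.
- N. Das and G. Sinha. Linear contextual bandits with hybrid payoff: Revisited. arXiv:2406.10131, 2024.
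- C. Deng and H. Jia. Decentralized contextual bandits with network adaptivity. arXiv:2508.13411, 2025.
- R. Huang, W. Wu, J. Yang, and C. Shen. Federated linear contextual bandits. *NeurIPS*, 2021.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.
- T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- E. Läuter. Experimental design in a class of models. *Mathematische Operationsforschung und Statistik*, 5, 1974.
- C. Li and H. Wang. Asynchronous upper confidence bound algorithms for federated linear bandits. *AISTATS*, 2022.
- L. Li, W. Chu, J. Langford, and R. E. Schapire. A contextual-bandit approach to personalized news article recommendation. *WWW*, 2010.
- V. Madan, M. Singh, U. Tantipongpipat, and W. Xie. Combinatorial algorithms for optimal design. *COLT*, 2019.
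- K. Takemura, S. Ito, D. Hatano, H. Sumita, T. Fukunaga, N. Kakimura, and K. Kawarabayashi. Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. *AAAI*, 2021.
- A. Wagenmaker, J. Katz-Samuels, and K. Jamieson. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.
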